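# Sharp Generalization Bounds for Learned Compact Surrogates of Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A compact surrogate replaces a decision $x\in\mathbb R^n$ by $x=Py$ with $y\in\mathbb R^m$, and the matrix $P$ is trained together with a predictive model. The generalization theorem of Wang, Wilder, Perrault and Tambe for this method holds $P$ fixed, so it does not cover the trained surrogate. We remove this restriction. For $t$ samples, $p$ features and surrogates with $q$ inequalities, the Rademacher complexity of learning the surrogate and a linear predictor together is at most a constant times
$$\Big(m\sqrt{(p+q)\log(eq/m)}+\tau(S)\sqrt m\Big)\Big/\sqrt t,$$
in units of the range of the objective. Here $\tau(S)$ is a type-2 constant of the feasible region $S$. It equals $1$ for ellipsoids and is at most $\sqrt{2\log n}$ for the simplex. The bound has no other dependence on $n$, and it contains neither $\log t$ nor the conditioning of $P$. Under mild conditions on $m,p,q$, it is the minimax rate as $t\to\infty$ for every compact convex $S$. On budget polytopes, the sample complexity is logarithmic in $n$ for nonnegative reparameterizations and at least linear in $n$ for signed ones. We also treat quadratic objectives.

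## 1 Introduction

Many decisions are made before their costs are known: a portfolio is chosen before returns are realized, and a catalog before ratings arrive. Decision-focused learning predicts the costs from features and trains the predictor on the quality of the resulting decisions. Since this requires solving a large problem repeatedly, Wang et al. [1] proposed to optimize over a few meta-variables $y$, set $x=Py$, and learn $P$ along with the predictor.

Their sample complexity result [1, Theorem 2] concerns a linear objective of range at most $C$ on a polytope $S$ of diameter $\rho_2(S)$. For a **fixed** $P$ and linear predictors, it reads
$$\mathrm{Rad}^t\le 2mC\sqrt{\frac{2p\log(2mt\|P^+\|\rho_2(S))}{t}}+O\Big(\frac1t\Big).\tag{1}$$
The attraction of (1) is that $m$ appears in place of $n$. However, the method fits the $nm$ entries of $P$ on the same sample, and decisions are discontinuous in those entries. It is therefore unclear whether the gain survives training.

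We make three contributions. First, we prove a bound that is uniform over the predictor, the reparameterization and the surrogate's constraints, and that depends on the original problem only through $C$ and a type-2 constant. Second, we prove matching lower bounds (i) for every convex feasible region, and (ii) for the unrestricted reparameterizations of [1] on every 0/1 polytope with linearly many facets. Third, we extend the upper bound to quadratic objectives such as portfolio selection.

**Related work.** Inequality (1) is derived from El Balghiti et al. [2]. For a fixed polytope with $N$ vertices in $\mathbb R^m$, Hu et al. [3] remove the logarithm of the sample size and obtain the rate $\sqrt{mp\log N/t}$. Ye et al. [4] first identify a subspace sufficient for optimal decisions, then bound the complexity of predictors within it. These bounds are not uniform over a learned restriction of the feasible region.

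The closest work on learning $P$ is by Sakaue and Oki [5]. They study the optimal value of a projected linear program whose data are observed, so there is no predictor. They bound its pseudo-dimension between $\Omega(nm)$ and $\tilde O(nm^2)$, which gives an error bound polynomial in $n$. Maurer and Pontil [6] obtain dimension-free bounds for learning a linear map from a fixed code set into a Hilbert space, under reconstruction loss. In our problem the code set is learned, the loss is discontinuous and the geometry is arbitrary.

Our upper bound combines volumetric spanners [7] with sign-pattern counting [8, 9], also used in [5], and with Dudley's extraction and chaining arguments. The spanner lets us avoid counting the entries of $P$. The lower bounds adapt bit extraction from neural networks [10] and the classical simulation of circuits by linear programs [11].

## 2 Problem Statement

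Let $S\subset\mathbb R^n$ be compact and convex, with more than one point. Except in Section 4.4, the objective is $f(x,\theta)=\theta^\top x$. Its range is the seminorm
$$\omega(\theta)=\max_{x\in S}\theta^\top x-\min_{x\in S}\theta^\top x.$$
We observe $t$ independent samples $(\xi_i,\theta_i)\in\mathbb R^p\times\mathbb R^n$ from a distribution $\mathcal D$. The only assumption on $\mathcal D$ is that $\omega(\theta)\le C$ almost surely.

A decision rule is a map $x:\mathbb R^p\to S$. Its loss is $\ell_x(\xi,\theta)=f(x(\xi),\theta)-\min_S f(\cdot,\theta)$, and $\mathrm{Reg}(x)=\mathbb E\,\ell_x$. For a class $\mathcal F$ of rules and independent uniform signs $\sigma_i$, put
$$\mathrm{Rad}^t(\mathcal F)=\mathbb E\sup_{x\in\mathcal F}\frac1t\sum_{i=1}^t\sigma_i\ell_x(\xi_i,\theta_i).$$
With probability at least $1-\delta$, every rule in $\mathcal F$ has regret at most its empirical regret plus $2\,\mathrm{Rad}^t(\mathcal F)+C\sqrt{\log(1/\delta)/(2t)}$; see [2, Theorem 1].

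We measure optimality by the minimax excess regret
$$\mathcal E^t(\mathcal F)=\inf_{\hat x}\sup_{\mathcal D}\Big(\mathbb E\,\mathrm{Reg}(\hat x)-\inf_{x\in\mathcal F}\mathrm{Reg}(x)\Big),$$
where the learner $\hat x$ may output any rule. Empirical risk minimization and symmetrization give $\mathcal E^t\le2\sup_{\mathcal D}\mathrm{Rad}^t$. Hence lower bounds on $\mathcal E^t$ also apply to the worst-case Rademacher complexity. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## 3 Learned Surrogates

**Definition 1.** An *$(m,q)$-surrogate* consists of a matrix $P\in\mathbb R^{n\times m}$ and a nonempty bounded set $Y=\{y\in\mathbb R^m:Ay\le b\}$, given by at most $q$ inequalities, such that $PY\subseteq S$.

Boundedness forces $q>m$. When $S$ is a polytope, the surrogate of [1] is the case $Y=\{y:Py\in S\}$ with $P$ of full column rank. The definition also covers $Y=\{y\ge0:Py\in S\}$. Inequalities that become redundant after reparameterization need not be counted.

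A surrogate and a matrix $B\in\mathbb R^{n\times p}$ give the rule
$$x(\xi)=Py^*(\xi),\qquad y^*(\xi)\in\arg\min_{y\in Y}(B\xi)^\top Py.$$
Ties are broken by a secondary linear objective $v$ that takes distinct values on the vertices of $Y$. Lexicographic tie-breaking is a special case. Let $\mathcal F_{m,q}$ be the class of these rules as **all** of $P,Y,B,v$ vary.

**Definition 2.** The *type constant* $\tau(S)$ is the least $\tau$ such that every finite sequence $(\theta_i)$ satisfies
$$\mathbb E\,\omega\Big(\sum_i\sigma_i\theta_i\Big)\le\tau\Big(\sum_i\omega(\theta_i)^2\Big)^{1/2}.$$

This is the first-moment type-2 constant of $\omega$. It equals $1$ for an ellipsoid. It is at most $\sqrt{\dim S}$ by John's theorem, and at most $\sqrt{2\log N}$ for a polytope with $N$ vertices by Massart's lemma. For independent symmetric multipliers $\mu_i$, conditioning on their magnitudes and applying Jensen's inequality gives
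$$\mathbb E\,\omega\Big(\sum_i\mu_i\theta_i\Big)\le\tau(S)\Big(\sum_i\mathbb E\mu_i^2\;\omega(\theta_i)^2\Big)^{1/2}.\tag{2}$$

## 4 Analysis of Learned Reparameterization

We consider in turn (i) the upper bound, (ii) its optimality, (iii) the effect of sign constraints, and (iv) quadratic objectives. Proofs are in the appendix.

### 4.1 Sample Complexity of Joint Learning

**Theorem 1.** For every compact convex $S$ and all $m,q,p,t$ with $q>m$,
$$\mathrm{Rad}^t(\mathcal F_{m,q})\lesssim\frac{Cm\sqrt{(p+q)\log(eq/m)}+C\,\tau(S)\sqrt m}{\sqrt t}.\tag{3}$$
If $\|\theta\|_2\le R$ almost surely, then $C\tau(S)$ may be replaced by $R\rho_2(S)$.

The terms containing $p$, $q$ and $\tau(S)$ pay, respectively, for the predictor, the shape of $Y$ and the placement of $Y$ inside $S$.

For each fixed $S$ and $P$, the right side of (3) is a constant over $\sqrt t$, so it eventually falls below the first term of (1). Thus Theorem 1 implies (1) with an instance-dependent remainder, removes its logarithm, and remains valid when $P$ is learned. The remainder in (1) has to be read this way: Appendix E shows that it cannot be bounded using only the quantities displayed there. A parameter such as $q$ is needed.

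### 4.2 Optimality for Every Feasible Region

**Theorem 2.** There are universal constants $m_0,c_0$ with the following property. Let $m\ge m_0$, $q\ge c_0m$ and $p\ge2$, and let $S$ be any compact convex set of dimension at least $m$. Then

**(a)** for every $t$,
$$\mathcal E^t(\mathcal F_{m,q})\gtrsim C\min\Big\{1,\ m\sqrt{\frac{(p+q)\log(eq/m)}t}\Big\};$$

**(b)** for every $t\ge t_0(S,m)$,
$$\mathcal E^t(\mathcal F_{m,q})\gtrsim C\,\tau(S)\sqrt{m/t}.$$

Consequently, for each such $S$ and all large $t$, the right side of (3) equals both the worst-case Rademacher complexity and the minimax excess regret, up to universal factors.

### 4.3 Nonnegative and Signed Reparameterizations

For an integer $1\le k<n$, a *budget polytope* is $\{x\in[0,1]^n:\mathbf 1^\top x\le k\}$ or its face $\mathbf 1^\top x=k$. This includes the simplex and the budget constraints used in the experiments of [1]. A *nonnegative surrogate* has $P\ge0$ with no zero column, and $Y=\{y\ge0:Py\in S\}$. The condition $P\ge0$ appears in [1] as a way to preserve submodularity. Together with $y\ge0$, it also has a statistical benefit.

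**Corollary 1.** On a budget polytope, the class $\mathcal F_m^+$ of rules given by all nonnegative surrogates and all linear predictors satisfies
$$\mathrm{Rad}^t(\mathcal F_m^+)\lesssim C\sqrt{\frac{m^2(p+mk)\log(ek)+mk\log(en/k)}t}.$$

Now let $\mathcal G_m$ be the class of rules in which $P$ has orthonormal columns of arbitrary sign and $Y=\{y:Py\in S\}\ne\emptyset$. This is the formulation of [1], normalized so that $\|P^+\|=1$.

**Theorem 3.** Let $S$ be any polytope of dimension $r$ with vertices in $\{0,1\}^n$. If $m\ge m_0$, $r\ge c_0m$ and $p\ge2$, then for every $t$,
$$\mathcal E^t(\mathcal G_m)\gtrsim C\min\Big\{1,\ m\sqrt{\frac{(p+r)\log(er/m)}t}\Big\}.$$
If $S$ has $O(r)$ facets, as budget polytopes do, this is the order of $\mathcal E^t(\mathcal G_m)$ for every $t$.

### 4.4 Quadratic Objectives

Let $f(x,\theta)=c^\top x+x^\top Qx$, where $\theta=(c,Q)$ and $Q$ is symmetric. Assume that $f(\cdot,\theta)$ has range at most $C$ on $S$. Let $\mathcal Q_{m,q}$ consist of the rules $Py^*(\xi)$, where $(P,Y)$ is an $(m,q)$-surrogate and
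$$y^*(\xi)=\arg\min_{y\in Y}\ (B\xi)^\top Py+y^\top P^\top\hat QPy.$$
All of $P,Y,B$ and the symmetric matrix $\hat Q$ are learned, subject to $P^\top\hat QP\succ0$.

**Theorem 4.** If $S$ is a polytope with $N$ vertices, then
$$\mathrm{Rad}^t(\mathcal Q_{m,q})\lesssim Cm\sqrt{\frac{(p+q)\log(eq/m)+\log N}t}.$$

For portfolios of $n$ assets and nonnegative surrogates, $q=m+2$ and $N=n$. The bound is then of order $Cm\sqrt{(p+m+\log n)/t}$.

## 5 Discussion of Results

On the simplex in $\mathbb R^n$, under the conditions of Theorem 3, the sample sizes for a small excess regret $\varepsilon C$ are as follows.

| Learned reparameterization | Samples |
|---|---|
| Signed | $\Theta\big(m^2(p+n)\log(en/m)/\varepsilon^2\big)$ |
| Nonnegative | $O\big((m^2(p+m)+m\log n)/\varepsilon^2\big)$ |

Each row measures excess regret against its own class. A small number of meta-variables therefore does not by itself remove the dependence on $n$. The number of constraints that survive reparameterization matters as well.

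The results have limits. The lower bounds assume that $m$ and $q/m$ exceed universal constants, and the type term is matched only for large $t$. We do not claim that Theorem 4 is sharp, and we do not address the computational cost of training.

## 6 Conclusion

We bounded the generalization error of a compact surrogate trained jointly with its predictor. The original problem enters the bound only through the range of its objective and its type constant, and this dependence is optimal for every convex feasible region.

# Appendix

Auxiliary notation is local to each section.

## A Sample Complexity of Joint Learning

We use three known results.

**Fact 1** (Volumetric spanners [7]). Every compact $K\subset\mathbb R^d$ contains at most $12d$ points such that each point of $K$ is a linear combination of them, with a coefficient vector of Euclidean norm at most $1$.

**Fact 2** (Warren [8]; [9, Corollary 2.1]). A list of $N\ge d$ real polynomials of degree at most $k$ in $d$ variables has at most $(8ekN/d)^d$ sign patterns in $\{-,0,+\}^N$.

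**Fact 3** (Gaussian concentration). If $X_1,\dots,X_N$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_jX_j\le\max_j\mathbb EX_j+\lambda\sqrt{2\log N}$.

Set $M=12(m+1)$. For a surrogate $(P,Y)$, the set $\{(1,Py):y\in Y\}$ spans a space of dimension at most $m+1$. Apply Fact 1 in that space and take minimum-norm coefficients, which depend linearly on the point. We obtain $x_1,\dots,x_M\in S$, repeated if necessary, and an affine map $a:\mathbb R^m\to\mathbb R^M$ such that
$$Py=\sum_ja_j(y)x_j,\qquad\sum_ja_j(y)=1,\qquad\|a(y)\|_2\le1\qquad(y\in Y).\tag{4}$$
We will cover the coefficients in (4) and handle the points $x_j$ by the type inequality.

Fix the sample. For an array $a=(a_1,\dots,a_t)$ of vectors, write $\|a\|^2=t^{-1}\sum_i\|a_i\|_2^2$. Let $\mathcal A$ be the set of arrays $(a(y^*(\xi_i)))_{i\le t}$ obtained as follows:

- $Y\subset\mathbb R^m$ is any polytope given by $q$ inequalities;
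- $a$ is any affine map from $Y$ into the unit ball of $\mathbb R^M$;
- $y^*(\xi)$ minimizes $(W\xi)^\top y$ on $Y$, for any $W\in\mathbb R^{m\times p}$ and any tie-breaking objective $v$.

**Lemma 1.** Let $L=m\log(eq/m)$. For $0<\varepsilon\le1$, the set $\mathcal A$ contains an $\varepsilon$-net of log-cardinality $\lesssim m(p+q)(L+\log(1/\varepsilon))$. The same holds when $y^*(\xi)$ minimizes $(W\xi)^\top y+y^\top Qy$ and $Q\succ0$ also varies.

*Proof.* The parameters are $A,b,W$, the coefficients of $a$, and either $v$ or $Q$. Their number is $d\lesssim m(p+q)$. There are at most $e^L$ sets $I$ of at most $m$ constraints, and $q,M\le e^{O(L)}$.

Fix $\xi$. In the linear case, the candidate solutions are $y_I=A_I^{-1}b_I$ with $|I|=m$. An optimal $I$ is determined by testing nonsingularity and feasibility, and by comparing all pairs of candidates under $W\xi$ and $v$.

In the quadratic case, the candidates solve
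$$2Qy_I+A_I^\top\lambda_I=-W\xi,\qquad A_Iy_I=b_I.$$
Any nonsingular such system with $Ay_I\le b$ and $\lambda_I\ge0$ gives the minimizer. One exists by the KKT conditions and Carathéodory's theorem for cones.

In both cases, also compare each coordinate of each $a(y_I)$ with a grid of spacing $\varepsilon/(2\sqrt M)$ covering $[-1,1]$. By Cramer's rule, all these tests are decided by the signs of $e^{O(L)}/\varepsilon$ polynomials of degree $O(m)$ in the parameters. Two parameter choices with the same signs give values of $a(y^*(\xi))$ at distance at most $\varepsilon/2$.

Suppose $N\ge2$ arrays in $\mathcal A$ are pairwise more than $\varepsilon$ apart. Their entries are at distance at most $2$. Hence each pair differs by more than $\varepsilon/2$ on at least an $\varepsilon^2/6$ fraction of the indices. Draw
$$s=\max\{d,\lceil12\varepsilon^{-2}\log N\rceil\}$$
indices independently and uniformly. A given pair fails to differ by more than $\varepsilon/2$ at any drawn index with probability at most $N^{-2}$. So some draw separates all pairs, and Fact 2 gives
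$$N\le\big(e^{O(L)}s/(\varepsilon d)\big)^d.$$
With $u=(\log N)/d$, we have $s/d\le12(1+u)/\varepsilon^2$. Therefore
$$u\le O(L)+3\log(1/\varepsilon)+\log(1+u).$$
Since $\log(1+u)\le1+u/2$, it follows that $u\lesssim L+\log(1/\varepsilon)$. A maximal separated set is the required net. ∎

In the next lemma, $M$ and $\mathcal A$ are arbitrary. For an array $a$ and a tuple $\mathbf z=(z^1,\dots,z^M)$ of vectors in $\mathbb R^t$, define $[a,\mathbf z]\in\mathbb R^t$ by $[a,\mathbf z]_i=\sum_ja_{ij}z_i^j$. Let $g$ be a standard Gaussian vector in $\mathbb R^t$.

**Lemma 2.** Assume the following.

1. $Z\subseteq[-1,1]^t$ satisfies $\mathbb E\sup_{z\in Z}\sum_ig_i\alpha_iz_i\le T\|\alpha\|_2$ for all $\alpha\in\mathbb R^t$.
2. $\mathcal A$ is a set of arrays with entries in the unit ball of $\mathbb R^M$. For each $0<\varepsilon\le1$ it contains an $\varepsilon$-net of log-cardinality at most $d(L+\log(1/\varepsilon))$, where $L\ge1$.
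3. $V\subseteq[-1,1]^t$ consists of vectors $[a,\mathbf z]$ with $a\in\mathcal A$ and $\mathbf z\in Z^M$.

Then
$$t^{-1/2}\,\mathbb E\sup_{v\in V}\sigma^\top v\lesssim T\sqrt M+\sqrt{d(L+\log M)}.$$

*Proof.* Replacing $\sigma$ by $g$ costs a factor of at most $\sqrt{\pi/2}$. For any fixed array $a$, assumption 1 and Cauchy–Schwarz give
$$t^{-1/2}\,\mathbb E\sup_{\mathbf z\in Z^M}g^\top[a,\mathbf z]\le t^{-1/2}\,T\sum_j\Big(\sum_ia_{ij}^2\Big)^{1/2}\le T\sqrt M\|a\|.\tag{5}$$
Also, for every $\mathbf z\in Z^M$,
$$t^{-1/2}\|[a,\mathbf z]\|_2\le\sqrt M\|a\|.\tag{6}$$

For $k\ge0$, let $\pi_ka$ be a nearest point to $a$ in the net of radius $2^{-k}/\sqrt M$. Decompose
$$[a,\mathbf z]=[\pi_0a,\mathbf z]+\sum_{k\ge1}[\pi_ka-\pi_{k-1}a,\mathbf z].$$

If $[a,\mathbf z]\in V$, then (6) gives $t^{-1/2}\|[\pi_0a,\mathbf z]\|_2\le2$. For each net point $a'$ that occurs as such a $\pi_0a$, take the supremum of $t^{-1/2}g^\top[a',\mathbf z]$ over the tuples satisfying this norm bound. It is $2$-Lipschitz in $g$, and its mean is at most $T\sqrt M$ by (5). By Fact 3, the first term of the decomposition contributes at most
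$$T\sqrt M+O\big(\sqrt{d(L+\log M)}\big).$$

The increments at level $k$ have norm at most $3\cdot2^{-k}/\sqrt M$. The logarithm of their number is $O(d(L+\log M+k))$. By (5), (6) and Fact 3, they contribute at most
$$3\cdot2^{-k}\Big(T+O\big(\sqrt{d(L+\log M+k)}\big)\Big).$$
Summing over $k$ proves the lemma. ∎

**Proof of Theorem 1.** Fix $x_0\in S$. Adding to the loss a term that does not depend on the rule leaves the Rademacher complexity unchanged. We may therefore use
$$V=\Big\{\big(\theta_i^\top(x(\xi_i)-x_0)/C\big)_i:x\in\mathcal F_{m,q}\Big\},\qquad Z=\Big\{\big(\theta_i^\top(x-x_0)/C\big)_i:x\in S\Big\}.$$
Both sets lie in $[-1,1]^t$. Identity (4), with $W=P^\top B$, gives assumption 3 of Lemma 2. Lemma 1 gives assumption 2 with $d\lesssim m(p+q)$. By (2),
$$\mathbb E\sup_{z\in Z}\sum_ig_i\alpha_iz_i\le C^{-1}\,\mathbb E\,\omega\Big(\sum_ig_i\alpha_i\theta_i\Big)\le\tau(S)\|\alpha\|_2,$$
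which is assumption 1 with $T=\tau(S)$. If $\|\theta_i\|_2\le R$, the inequality $\omega(\theta)\le\rho_2(S)\|\theta\|_2$ also allows $T=R\rho_2(S)/C$. Since $M\lesssim m$ and $\log M\lesssim L$, Lemma 2 gives (3) for every sample. ∎

**Proof of Corollary 1.** Call an entry of $P$ *heavy* if it exceeds $1/k$ times its column sum. Each column has at most $k-1$ heavy entries. If row $i$ has none, then $(Py)_i\le\mathbf 1^\top Py/k$ for $y\ge0$, so the budget constraint implies $(Py)_i\le1$. The inequalities $Py\ge0$ are also redundant. Thus $Y$ needs at most $m+2+m(k-1)\le3mk$ inequalities.

The budget polytope has at most $(en/k)^k$ vertices, so $\tau(S)^2\le2k\log(en/k)$. Apply Theorem 1. ∎

**Proof of Theorem 4.** Fix $x_0\in S$, and put $f_i(x)=(f(x,\theta_i)-f(x_0,\theta_i))/(3C)$ and
$$\beta_i(x,x')=2f_i\Big(\frac{x+x'}2\Big)-\frac{f_i(x)+f_i(x')}2.$$
The function $\beta_i$ is affine in each argument. It satisfies $\beta_i(x,x)=f_i(x)$, and $|\beta_i|\le1$ on $S\times S$. By (4),
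$$f_i(Py)=\sum_{j,l}a_j(y)a_l(y)\,\beta_i(x_j,x_l).$$

Let $Z=\{(\beta_i(x,x'))_i:x,x'\in S\}$. A linear functional on $Z$ is maximized at a pair of vertices of $S$, so Fact 3 gives assumption 1 with $T=2\sqrt{\log N}$. The map $a\mapsto a\otimes a$ is $2$-Lipschitz from the unit ball of $\mathbb R^M$ into that of $\mathbb R^{M^2}$. Hence the quadratic case of Lemma 1 gives assumption 2 for the tensor arrays. Apply Lemma 2 with $M^2$ in place of $M$. ∎

## B Storing Bits in a Small Linear Program

Theorems 2(a) and 3 both rest on the following construction.

**Lemma 3.** There are universal constants $m_0,c_0$ such that, for $m\ge m_0$, $q\ge c_0m$ and $p\ge2$, there exist
$$D\gtrsim m^2(p+q)\log(eq/m)$$
vectors $\xi_1,\dots,\xi_D\in\mathbb R^p$, each with first coordinate $1$, with the following property. For every $s\in\{\pm1\}^D$ there are a matrix $W$, an affine function $o$ and a full-dimensional polytope $Y\subset\mathbb R^{m-1}$ such that:

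- $Y$ is given by at most $q-2$ inequalities, including $0\le o\le1$;
- $(W\xi_i)^\top y$ has a unique minimizer $y_i$ on $Y$, and $o(y_i)=\frac12-\frac{s_i}4$.

*Proof.*

**Step 1: circuits.** Start from a full-dimensional polytope of inputs $z$. A *gate* adds a variable $u$ with constraints $G\le u\le\Lambda$. Here $G$ is a maximum of finitely many affine functions of the earlier variables, and $\Lambda$ exceeds the maximum of $G$ on the current polytope. The polytope remains bounded and full-dimensional. The *trace* $\Gamma(z)$ is the point with input $z$ at which every gate equals its $G$.

A continuous univariate piecewise linear function with $N$ pieces is a difference of two convex ones with at most $N$ pieces each. It can therefore be evaluated on traces using two gates and $O(N)$ inequalities.

We claim that every circuit has a linear functional $\phi$ and a constant $\kappa>0$ such that
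$$\phi(y)-\phi(\Gamma(z))\ge\kappa\|y-\Gamma(z)\|_1\tag{7}$$
for every feasible $y$ with input $z$. With no gates, take $\phi=0$. Now add a gate whose $G$ is $\lambda$-Lipschitz in $\ell_1$, and put $\delta=\|y-\Gamma(z)\|_1$ and $e=u-G(\Gamma(z))$. Then $e\ge-\lambda\delta$, so $|e|\le e+2\lambda\delta$. With $\eta=\kappa/(2\lambda+1)$, the functional $\phi+\eta u$ has gap at least $\kappa\delta+\eta e\ge\eta(\delta+|e|)$. This proves (7) by induction.

It follows that circuits can be *appended*. Suppose each of finitely many linear objectives $c$ has a unique minimizer $z_c$ on the input polytope. For small $\eta>0$, every vertex minimizing $c+\eta\phi$ also minimizes $c$. By (7), the unique minimizer of $c+\eta\phi$ is then $\Gamma(z_c)$.

**Step 2: decoders.** For integers $K\ge2$ and $h\ge1$, encode $d\in\{0,\dots,K-1\}^h$ by
$$\langle d\rangle=\sum_{l=1}^hd_l(2K)^{-l}\in[0,\tfrac12).$$
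Choose a continuous piecewise linear $T$ with $O(K)$ pieces such that
$$T(u)=2Ku-j\quad\text{on }\Big[\frac j{2K},\frac{j+1/2}{2K}\Big],\qquad j=0,\dots,K-1.$$
The *$(K,h)$-decoder* computes $u_0=z$, then $u_l=T(u_{l-1})$ for $l\le h$, and finally $|u_h|$. It uses $O(h)$ variables and $O(hK)$ inequalities. At $z=\langle d\rangle$, its trace satisfies $u_h=0$ and $d_l=2Ku_{l-1}-u_l$. So the digits are affine functions of its variables.

Build the decoder on an interval containing $[0,\frac12]$ in its interior, and take $\phi$ from (7). We claim that each $d$ has a *price* $w(d)$ such that $\phi-w(d)z$ is uniquely minimized at $\Gamma(\langle d\rangle)$.

Indeed, $\psi(z)=\phi(\Gamma(z))$ is the minimum of $\phi$ over feasible points with input $z$. It is therefore convex and piecewise linear. Suppose it were affine near $z_0=\langle d\rangle$. Then for small $\delta>0$, (7) would force the midpoint of $\Gamma(z_0-\delta)$ and $\Gamma(z_0+\delta)$ to equal $\Gamma(z_0)$. But the coordinate $|u_h|$ is zero at $z_0$, equals $(2K)^h\delta$ at $z_0+\delta$, and is nonnegative at $z_0-\delta$. This is a contradiction. Hence $\psi$ has distinct one-sided slopes at $z_0$, and any number strictly between them is a price.

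**Step 3: queries and readout.** For a small universal $c_1>0$, put $h=\lfloor c_1m\rfloor$ and $R=\lfloor c_1q\rfloor$. Let $K=2^b$ be the largest power of two with $K^2\le c_1q/m$. If $m_0,c_0$ are large enough in terms of $c_1$, then
$$h\ge1,\qquad b\ge1,\qquad hKb\le R,\qquad h\gtrsim m,\qquad b\gtrsim\log(eq/m).$$

We index the feature vectors by triples $(i,j,k)$ with $0\le i<I$, $0\le j<h$ and $0\le k<hb$, where $I$ is chosen below. Thus $D=Ih^2b$. Given $s$, pack the $hb$ bits $(1-s_{ijk})/2$ into a string $d^{ij}\in\{0,\dots,K-1\}^h$. Position $k=(l-1)b+k'$ is binary digit $k'$ of $d_l^{ij}$.

The *readout* circuit takes $k$ and digits $d_1,\dots,d_h$, and computes
$$o=\tfrac14+\tfrac12\sum_{l=1}^h\Phi_l(d_l+Kk).$$
For $0\le u<K$ and $0\le k'<b$, the value of $\Phi_l$ at the integer $u+K((l-1)b+k')$ is binary digit $k'$ of $u$. It vanishes at all other integers and is linear between consecutive integers. For $d=d^{ij}$, the output is $\frac12-s_{ijk}/4$. The readout uses $O(h)$ variables and $O(hKb)$ inequalities.

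Finally, fix an $(R,3)$-decoder with input $z'\in[-1,1]$, functional $\phi_0$ and prices $w_0$. We call it the *query decoder*. It does not depend on $s$.

**Step 4: the case $p\le q$.** We store the strings in the constraints. Take $I=R$ and
$$\xi_{ijk}=(1,\ w_0(i,j,k),\ 0,\dots,0).$$
The objective $\phi_0-w_0(i,j,k)z'$ is linear in $\xi_{ijk}$. At its unique minimizer, the query decoder supplies $i,j,k$.

Append a circuit that first computes $e_l=\max\{0,1-|j-l|\}$ for $0\le l<h$, and then
$$z=\max_{0\le a<R}\Big(\sum_l\langle d^{al}\rangle e_l+2ai-a^2\Big)-\max_{0\le a<R}(2ai-a^2),$$
where $a$ ranges over integers. Since $2ai-a^2=i^2-(a-i)^2$ and all codes lie in $[0,\frac12)$, both maxima are attained at $a=i$. Hence $z=\langle d^{ij}\rangle$. The circuit then applies the $(K,h)$-decoder and the readout. The extra objective from Step 1 is carried by the constant feature.

**Step 5: the case $p>q$.** We store the strings in the predictor. Take $I=p-h-2\ge p/2$ and
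$$\xi_{ijk}=(1,\ w_0(0,0,k),\ \mathbf 1-\mathbf e_j,\ \mathbf e_i)\in\mathbb R^2\times\mathbb R^h\times\mathbb R^I,$$
where $\mathbf e_j,\mathbf e_i$ are standard basis vectors.

Build a $(K,h)$-decoder on $[-1,h]$, with functional $\phi_1$ and prices $w_1$. Substitute $z=\sum_lz_l$ for its input, with new variables $z_0,\dots,z_{h-1}\in[0,1]$. Put $w_{il}=w_1(d^{il})$. The objective
$$\phi_1-\sum_lw_{il}z_l+\Lambda\sum_{l\ne j}z_l=(\phi_1-w_{ij}z)+\sum_{l\ne j}(\Lambda+w_{ij}-w_{il})z_l$$
is linear in $\xi_{ijk}$. Choose $\Lambda$ so that the coefficients in the last sum are always positive. The unique minimizer then has $z_j=\langle d^{ij}\rangle$, has $z_l=0$ for $l\ne j$, and has the decoder at its trace. Take the product with the query decoder, add the two objectives, and append the readout.

**Step 6: size.** Both constructions use $O(h)$ variables and $O(R)$ inequalities, with constants independent of $c_1$. Choose $c_1$ so that these counts are at most $m-1$ and $q/2$. Pad to $m-1$ variables with variables in $[0,1]$ of cost $1$, and add $0\le o\le1$.

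The last two inequalities are strict at the minimizers, so they preserve both the minimizers and full dimension. There are at most $q/2+2m+2\le q-2$ inequalities in total. In both cases $I\gtrsim p+q$, which gives the bound on $D$. ∎

## C Optimality for Every Feasible Region

We use a hypercube prior, as in Assouad's method. Consider finitely many atoms $(\xi_k,\theta_k)$ with $\omega(\theta_k)=C$, probabilities $\pi_k$ and biases $\gamma_k\in(0,\frac12]$. Assume $t\pi_k\gamma_k^2\le\varepsilon^2\le1$.

For a sign vector $s$, the distribution $\mathcal D_s$ draws $k\sim\pi$, draws a sign $\zeta$ of mean $\gamma_ks_k$, and outputs $(\xi_k,\zeta\theta_k)$. Up to a term independent of $x$, the regret of a rule is
$$J_s(x)=\sum_k\pi_k\gamma_ks_k\,\theta_k^\top x(\xi_k).$$

**Lemma 4.** If $s$ is uniform, every learner satisfies
$$\mathbb EJ_s(\hat x)\ge-\varepsilon C\tau(S)\sum_\xi\Big(\sum_{k:\xi_k=\xi}\pi_k^2\gamma_k^2\Big)^{1/2}.$$
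If the $\xi_k$ are distinct, the factor $\tau(S)$ may be omitted.

*Proof.* Reveal the sampled indices and signs to the learner. Let $Z_k$ be the sum of the signs observed at atom $k$. The posterior mean of $s_k$ is $\mu_k=\tanh(Z_k\operatorname{artanh}\gamma_k)$. Given the indices, the $\mu_k$ are independent and symmetric. Moreover,
$$\mathbb E\mu_k^2\le(4\gamma_k/3)^2\,(t\pi_k+t^2\pi_k^2\gamma_k^2)\le4\varepsilon^2.$$
A symmetric random vector $U$ satisfies $\mathbb E\min_{x\in S}U^\top x=-\frac12\mathbb E\,\omega(U)$. Consequently,
$$\mathbb EJ_s(\hat x)=\mathbb E\sum_k\pi_k\gamma_k\mu_k\theta_k^\top\hat x(\xi_k)\ge-\frac12\sum_\xi\mathbb E\,\omega\Big(\sum_{k:\xi_k=\xi}\pi_k\gamma_k\mu_k\theta_k\Big).$$
Apply (2) conditionally on the indices, and then Jensen's inequality. If each inner sum has one term, use $\mathbb E|\mu_k|\le2\varepsilon$ instead. ∎

**Lemma 5.** Let $\omega(\theta_0)=C$, $\beta\in\mathbb R$ and $\xi_1,\dots,\xi_D\in\mathbb R^p$. Suppose that for every $s\in\{\pm1\}^D$ some $x\in\mathcal F$ satisfies
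$$s_i\big(\theta_0^\top x(\xi_i)-\beta\big)\le-C/16\qquad\text{for all }i.\tag{8}$$
Then $\mathcal E^t(\mathcal F)\gtrsim C\min\{1,\sqrt{D/t}\}$.

*Proof.* Condition (8) forces the $\xi_i$ to be distinct. Use the atoms $(\xi_i,\theta_0)$ with $\pi_i=1/D$, $\varepsilon=1/32$ and common bias $\gamma=\varepsilon\min\{1,\sqrt{D/t}\}$. Since $\mathbb Es_i=0$, (8) gives $\mathbb E\inf_{\mathcal F}J_s\le-\gamma C/16$. Lemma 4 gives $\mathbb EJ_s(\hat x)\ge-\gamma C/32$. Some $s$ therefore has expected excess regret at least $\gamma C/32$. ∎

**Proof of Theorem 2(a).** Choose $\theta_0$ with $\omega(\theta_0)=C$, and let $x^-,x^+$ minimize and maximize it on $S$. Choose $x^\circ$ in the relative interior of $S$, and an injective linear map $H$ from $\mathbb R^{m-1}$ into the span of $S-S$. Given $s$, take $Y,W,o$ from Lemma 3 and define
$$E(y)=\tfrac12\big(x^-+o(y)(x^+-x^-)\big)+\tfrac12(x^\circ+\delta Hy).$$
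For small $\delta>0$, we have $E(Y)\subseteq S$. The linear part $E_0$ of $E$ is injective for all but finitely many $\delta$. Furthermore,
$$\theta_0^\top E(y_i)=\beta-s_iC/8+O(\delta),\qquad\beta=\theta_0^\top(x^-+x^++2x^\circ)/4.$$
The matrix $P=[E_0,\ E(0)]$ and the polytope $Y\times\{1\}$ form an $(m,q)$-surrogate. By injectivity, some $B$ satisfies $E_0^\top B=W$. The resulting rule maps $\xi_i$ to $E(y_i)$, so it satisfies (8) for small $\delta$. Apply Lemma 5. ∎

**Proof of Theorem 2(b).** By the definition of $\tau=\tau(S)$, there are finitely many $\theta_k$ with $\omega(\theta_k)=C$, and weights $\alpha_k>0$ with $\sum_k\alpha_k^2=1$, such that
$$\mathbb E\,\omega\Big(\sum_k\sigma_k\alpha_k\theta_k\Big)\ge C\tau/2.$$
For $j=1,\dots,m$, let $\xi_j=(1,j,0,\dots,0)$. Use the atoms $(\xi_j,\theta_k)$ with
$$\pi_{jk}=\alpha_k^2/m,\qquad\gamma_{jk}=\varepsilon/\sqrt{t\pi_{jk}},\qquad\varepsilon=1/8.$$
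For large $t$, all biases are at most $\frac12$. Since $\pi_{jk}\gamma_{jk}=\varepsilon\alpha_k/\sqrt{mt}$, Lemma 4 gives
$$\mathbb EJ_s(\hat x)\ge-\varepsilon^2C\tau\sqrt{m/t}.$$

Let $x_1,\dots,x_m\in S$ be affinely independent. Take them as the columns of $P$, and let $Y$ be the standard simplex. By affine independence, $B$ can be chosen so that $(B\xi_j)^\top x_l$ equals $l^2-2jl$ plus a term independent of $l$. This rule maps each $\xi_j$ to $x_j$. Affinely independent tuples are dense in $S^m$, so
$$\mathbb E\inf_{\mathcal F_{m,q}}J_s=-\frac m2\cdot\frac\varepsilon{\sqrt{mt}}\;\mathbb E\,\omega\Big(\sum_k\sigma_k\alpha_k\theta_k\Big)\le-\frac\varepsilon4C\tau\sqrt{m/t}.$$
The two bounds differ by $C\tau\sqrt{m/t}/64$. ∎

## D Signed Reparameterizations of 0/1 Polytopes

Here the polytope of Lemma 3 must be realized through a linear section of $S$. We rescale $S$ along a flag of faces until it resembles an orthant. The idea is familiar from Benzécri's degenerations of convex bodies.

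**Lemma 6.** Let $F_1\subset F_2\subset\cdots$ be faces of a polytope, with $\dim F_k=k$ and $F_1=[v_0,v_1]$. Put $O_k=[0,1]\times[0,\infty)^{k-1}$. For compact sets $U\subset\operatorname{int}O_k$ and $U'\subset\mathbb R^k\setminus O_k$, and any $\eta>0$, there is an affine bijection $\Psi:\mathbb R^k\to\operatorname{aff}F_k$ of the form
$$\Psi(u)=v_0+u_1(v_1-v_0)+\sum_{l=2}^ku_lw_l,\qquad\|w_l\|_2\le\eta,$$
such that $\Psi(U)\subset\operatorname{relint}F_k$ and $\Psi(U')\cap F_k=\emptyset$.

*Proof.* The case $k=1$ is immediate. For $k+1$, project $U$ and $U'\cap\{u_{k+1}\ge0\}$ onto the first $k$ coordinates. The projections are compact and lie in $\operatorname{int}O_k$ and $\mathbb R^k\setminus O_k$, respectively. Let $\Psi$ be the map given by induction for them.

Choose a direction $w$ parallel to $\operatorname{aff}F_{k+1}$ that points strictly inward across the facet $F_k$. Add the term $\delta u_{k+1}w$ to $\Psi$. For small $\delta>0$, the following hold.

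- Points with $u_{k+1}<0$ violate the inequality of $F_k$.
- The remaining points of $U'$ are mapped outside $F_{k+1}$. At $\delta=0$ their image is a compact subset of $\operatorname{aff}F_k\setminus F_k$, which has positive distance from $F_{k+1}$.
- Points of $U$ satisfy the inequality of $F_k$ strictly. They satisfy the other facet inequalities of $F_{k+1}$ strictly at $\delta=0$, hence also for small $\delta$, by compactness. ∎

**Proof of Theorem 3.** The affine hulls of the facets of $S$ have no common point, since otherwise $S$ would be an unbounded cone. Choose a facet $F$ with $0\notin\operatorname{aff}F$, and a flag $F_1\subset\dots\subset F_{r-1}=F$. Label the endpoints of $F_1$ so that some coordinate is $0$ at $v_0$ and $1$ at $v_1$. Let $\theta_0$ be $C$ times that coordinate vector. Then $\omega(\theta_0)=C$.

Apply Lemma 3 with $q=r$, and fix $s$. Let $\chi:\mathbb R^{m-1}\to\mathbb R^{r-1}$ list $o$ and then the nonconstant slacks of the other inequalities of $Y$, padded with the constant $1$. Then $Y=\chi^{-1}(O_{r-1})$ and $\chi(\operatorname{int}Y)\subset\operatorname{int}O_{r-1}$. The map $\chi$ is injective because $Y$ is bounded.

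For $\delta>0$, choose a compact $Y^-\subset\operatorname{int}Y$ within Hausdorff distance $\delta$ of $Y$, and let $\Sigma=\{y:\operatorname{dist}(y,Y)=\delta\}$. Apply Lemma 6 with $U=\chi(Y^-)$, $U'=\chi(\Sigma)$ and $\eta=\delta$. Put $E=\Psi\circ\chi$ and $Y'=E^{-1}(F)$.

The convex set $Y'$ contains $Y^-$ and avoids $\Sigma$, so it is within Hausdorff distance $\delta$ of $Y$. Since $y_i$ is the unique minimizer on $Y$, all minimizers of $(W\xi_i)^\top y$ on $Y'$ tend to $y_i$ as $\delta\to0$. Also, $\theta_0^\top E(y)=C\,o(y)+O(\delta)$ on bounded sets. For small $\delta$, every such minimizer therefore satisfies
$$s_i\big(\theta_0^\top E(y)-C/2\big)\le-C/16.$$

Let $V$ be the linear span of $E(\mathbb R^{m-1})$. Some linear functional equals $1$ on $\operatorname{aff}F$. Hence $\dim V=m$ and $V\cap\operatorname{aff}F=E(\mathbb R^{m-1})$, so $V\cap F=E(Y')$. Let the columns of $P$ be an orthonormal basis of $V$.

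Choose $B_0$ with $E_0^\top B_0=W$, where $E_0$ is the linear part of $E$. Choose a vector $\nu$ whose minimizers on $S$ form $F$. Obtain $B$ by adding $\Lambda\nu$ to the first column of $B_0$, so that $B\xi_i=B_0\xi_i+\Lambda\nu$. For large $\Lambda$, the minimizers of $B\xi_i$ on the polytope $S\cap V$ are those of $B_0\xi_i$ on $F\cap V$. The rule belongs to $\mathcal G_m$ and satisfies (8) with $\beta=C/2$. Lemma 5 gives the lower bound.

Finally, suppose $S$ has $O(r)$ facets. The set $\{y:Py\in S\}$ is described by the facet inequalities and at most $m$ independent equations. Thus $\mathcal G_m\subseteq\mathcal F_{m,q}$ with $q=O(r)$. Theorem 1, together with $\tau(S)\le\sqrt r$ and $\mathcal E^t\le C$, gives the matching upper bound. ∎

## E The Remainder in the Fixed-Reparameterization Bound

Given $t$, put $D=t^2$, and let $g_1,\dots,g_N$ be the concatenation of all binary strings of length $D$. Take
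$$S=\operatorname{conv}\{(j/N,\ j^2/N^2,\ g_j):1\le j\le N\},\qquad P=I_3,\qquad\theta=(0,0,1).$$
Let $\xi=(1,i)$, with $i$ uniform on $\{1,\dots,D\}$.

For an integer $0\le b\le N-D$, the linear prediction $(-2(b+i)/N,\ 1,\ 0)$ selects the point $j=b+i$ uniquely and incurs loss $g_{b+i}$. Varying $b$ realizes every binary loss pattern. The $t$ sampled features are distinct with probability at least $\frac12$, and on that event the empirical Rademacher complexity is $\frac12$. It is nonnegative otherwise, so $\mathrm{Rad}^t\ge\frac14$.

In this example $m=n=3$, $p=2$, $C=\|P^+\|=1$ and $\rho_2(S)\le\sqrt3$ for every $t$, and the first term of (1) tends to zero. The constant in its $O(1/t)$ term must therefore depend on further properties of $S$.
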